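# Jump bids and the credibility of shadow scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who must motivate a third-party executor wants to favor some bidders, but only until the executor's effort is sunk. This paper asks how much favoritism survives when she can break the rules in any way that no bidder detects. Values are independent, smooth and regular, reserves are interior, communication is private, and only the winner pays. When the shadow value $\lambda$ of the executor's constraint is small, favoritism is worth order $\lambda^2$ under commitment. For any number of possibly asymmetric bidders, a credible ascending auction with jump bids attains the commitment value up to $O(\lambda^{17/8})$ in Bayes–Nash equilibrium. By contrast, as $\lambda\to0$, credible English auctions on fixed personal price grids lose at least a quarter of the gain from re-ranking bidders. With two bidders, the best of them loses exactly a quarter.

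## 1 Introduction

An auction rule can be worth announcing and not worth following. Consider a seller who needs an agency to prepare for the execution of a concession. The agency prepares only if the likely winners are firms with which its preparation pays off, so the seller promises those firms an advantage. By the time bids arrive, the agency has acted, and the seller would rather take the best offer.

Vaccari (2026) solves this problem under commitment. The optimal mechanism is a shadow-score auction, which adds to each virtual value a premium derived from the executor's incentive constraint. With commitment, the premium acts like a taste for quality. Without commitment the two differ, because a seller still cares about quality when she chooses the winner, whereas the premium has already served its purpose.

This paper asks whether the seller can be made to honor such a premium. I use the credibility requirement of Akbarpour and Li (2020): the seller talks to each bidder privately, and must not gain from any deviation that no single bidder can detect. Losers neither pay nor are paid. There are no public announcements during the auction, no cryptography, and no repeated play.

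The main result is that credibility is free to leading order. Under commitment, a small shadow value $\lambda$ produces a gain of order $\lambda^2$. Theorem 1 constructs a credible auction that forgoes only $O(\lambda^{17/8})$. It holds for any number of bidders, any premia, and any smooth regular distributions with interior reserves.

The auction is ascending, and bidders occasionally jump. In an English auction, the standing bid is the seller's expectation of the bidder's virtual value, which is why she wants to rank by virtual values. Jumps can be priced so that bidders are willing to make them, and distributed so that the standing bid becomes the expectation of a different index. The construction makes this index order bidders almost exactly as their shadow scores do. The seller then favors the intended bidders out of self-interest.

The second result measures what the jumps contribute. An English auction on fixed price grids can favor a bidder through coarse increments and priority in ties. Theorem 2 shows that, for small $\lambda$, this recovers at most three quarters of the gain from re-ranking. The bound is attained with two bidders.

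Both theorems concern small premia, and Theorem 1 uses Bayes–Nash equilibrium rather than dominant strategies. Section 2 sets out the model. Section 3 develops auctions with jump bids. Section 4 treats English auctions and an example with premia that need not be small. Section 5 concludes. Proofs are in Appendix A, and Appendix B covers other motives for favoritism.

### 1.1 Related literature

The closest work is Akbarpour and Li (2020). Among optimal auctions with symmetric bidders in which only the winner pays, they show that the first-price auction is the only credible static format and the ascending auction the only credible strategy-proof one. Their virtual ascending auction handles asymmetric bidders and corresponds to $\lambda=0$ here. In these results, the auction is designed for the same objective that the auctioneer pursues while running it. Here the two objectives differ, and I know of no earlier general possibility result for that case when only the winner pays and all communication is private.

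Banchio, Skrzypacz and Yang (2025) give the seller a private cost. They find that the English auction remains credible and that pooling bids can help in static formats. Nakamura and Okamoto (2026) study the second-price rule under a weaker, prior-free notion of credibility. Ferreira and Weinberg (2020) and Chitra, Ferreira and Kulkarni (2023) obtain credibility from cryptographic commitments and broadcast, which are unavailable here.

The analysis uses the virtual values of Myerson (1981) and their reading as marginal revenues by Bulow and Roberts (1989). That the price in an English auction is an expected marginal revenue is central to Bulow and Klemperer (1996), and Lemmas 3 and 4 extend this observation. Coarse bids with priority rules appear in Blumrosen, Nisan and Segal (2007) as a response to limited communication. In Avery (1998), jump bids intimidate rivals. Here rivals never see them, and they matter through the seller's incentives.

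## 2 Environment

A seller has one object and faces $n\ge2$ risk-neutral bidders. Values $v_i$ are independent, with distributions $F_i$ and densities $f_i$ on compact intervals. Virtual values are $\varphi_i(v)=v-(1-F_i(v))/f_i(v)$.

The execution problem is that of Vaccari (2026) with fixed rewards, which may differ across winners. Before the auction, an executor decides whether to exert hidden effort at cost $\psi$. If bidder $i$ wins, effort raises the probability of success by $\Delta_i$, to $\sigma_i$. Success earns the executor a bonus $b_i$, and the seller's execution payoff under effort is $g_i$. Put
$$a_i:=\Delta_ib_i\ge0,\qquad c_i:=g_i-\sigma_ib_i .$$
The executor works if
$$I:=\sum_i a_i\Pr(i\text{ wins})\ge\psi .$$

A sale to $i$ gives the seller the price plus $c_i$. **All prices below include $c_i$**, and $\Pi$ denotes the seller's expected payoff. Call $t_i:=\varphi_i(v_i)+c_i$ the *base score*. It has distribution $G_i$ on $[\underline t_i,\bar t_i]$.

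**Assumption 1.** Each $f_i$ is positive and twice continuously differentiable on its closed support, $\varphi_i'>0$ there, and $\underline t_i<0<\bar t_i$.

This assumption is maintained throughout. Let $P_i(t)$ be $v_i+c_i$ for the value with base score $t$. A winner's payoff is $P_i(t_i)$ minus the price, and integration by parts gives
$$P_i(t)=\mathbb E[t_i\mid t_i\ge t].\tag{1}$$

For a multiplier $\lambda\ge0$, the *shadow score* is $S_i:=t_i+\lambda a_i$. In any Bayesian incentive compatible and individually rational mechanism, $\Pi$ is at most the expected base score of the winner, counted as zero when there is no sale (Myerson, 1981). Hence
$$\Pi+\lambda I\le V(\lambda):=\mathbb E\max\{0,S_1,\dots,S_n\}.$$
Under commitment, the shadow-score auction attains this bound. The *shortfall* of an auction is $V(\lambda)-\Pi-\lambda I$.

To see what is at stake, let $\psi_0$ be the value of $I$ in the shadow-score auction with $\lambda=0$, and define
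$$W_{ij}:=G_i'G_j'\prod_{k\ne i,j}G_k,\qquad A:=\sum_{i<j}(a_i-a_j)^2\int_0^\infty W_{ij}(t)\,dt,\qquad R:=\sum_i a_i^2G_i'(0)\prod_{k\ne i}G_k(0).$$

**Lemma 1.** *As $\lambda\to0$, $\;V(\lambda)=V(0)+\lambda\psi_0+\frac12(A+R)\lambda^2+o(\lambda^2)$.*

Ignoring the premia yields $V(0)+\lambda\psi_0$. The term $R\lambda^2/2$ comes from lowering reserves. The term $A\lambda^2/2$ comes from changing the winner, and I call it the *ranking gain*. It is positive unless all $a_i$ are equal.

A *protocol* consists of an announced rule, by which the seller questions bidders privately and chooses an outcome, together with bidder strategies that form a Bayes–Nash equilibrium under that rule. The rule may use a private lottery. A bidder observes only his own exchanges with the seller, whether he wins, and his payment.

Another rule is *safe* if, at every value profile, each bidder's observation could have arisen under the announced rule, given his own value, for some values of his rivals and some lottery outcome. The protocol is *credible* if no safe rule raises $\Pi$. The term $\lambda I$ plays no part in this test, because effort is sunk when the auction is run.

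## 3 Jump bids and credible scores

### 3.1 Ladder auctions

Cut bidder $i$'s score interval at finitely many interior points $t_{i1}<\dots<t_{iK_i}$. *Class* $k\ge1$ runs from $t_{ik}$ up to the next cut, or to $\bar t_i$. Scores below $t_{i1}$ form class $0$ and are *excluded*.

Dropping the subscript $i$, let $p_k:=P_i(t_{ik})$. Let $q_k$ be the probability of class $k$, and let $Q_k:=\sum_{l\ge k}q_l$. By (1), the mean base score $w_k$ of class $k$ satisfies
$$q_kw_k=Q_kp_k-Q_{k+1}p_{k+1},\qquad w_k\le p_k,\tag{2}$$
where the last product is zero for $k=K_i$.

A *ranking* is a strict order on the non-excluded classes of all bidders that respects each bidder's own order. The seller privately draws a ranking from an announced lottery $\rho$. Let $H_k$ be the probability that class $k$ of bidder $i$ outranks the class of every non-excluded rival. Put $H_0=0$ and $h_k:=H_k-H_{k-1}$.

Bidders climb through their classes by making *moves*. A *step* from $k$ to $k+1$ is always permitted and has price $\pi_{k,k+1}:=p_{k+1}$. The auction may also permit some *jumps* from $k$ to $l>k+1$ with $H_l>H_k$, at price
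$$\pi_{kl}:=\frac{\sum_{k<s\le l}h_sp_s}{H_l-H_k}.\tag{3}$$
In both cases $p_{k+1}\le\pi_{kl}\le p_l$. The price of a bidder's latest move is his *standing bid*.

The *ladder auction* proceeds as follows.

1. Every bidder starts at class $0$ and is called once to move or quit.
2. While at least two bidders remain, the one whose current class ranks lowest is called to move or quit. Quitting cancels his bid.
3. The remaining bidder, if there is one, wins at his standing bid.

A bidder learns nothing along the way except that he has been called again. His plan is therefore a *path*: a sequence of moves, after which he quits if called. A strategy is *sincere* if each value's path ends at its own class.

**Lemma 2.** *Every profile of sincere strategies is a Bayes–Nash equilibrium. In it, the non-excluded bidder with the highest-ranked class wins, no winner pays more than his value, and $\Pi$ equals the expected base score of the winner.*

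Formula (3) makes a bidder indifferent among all paths to his class. The choice of paths affects neither the allocation nor expected revenue. It does affect what the seller can gain by deviating.

### 3.2 The seller's index

**Lemma 3.** *Fix sincere strategies. Suppose that each non-excluded class has an index $m_{ik}$ with the following properties.*

*(a) After any sequence of moves made with positive probability, the standing bid equals the expected index of the bidder's class, given that his path begins with those moves.*

*(b) Along every ranking in the support of $\rho$, indices are nonnegative and nondecreasing.*

*Then the auction is credible. If $\rho$ is a single ranking, its top class may be exempted from (b).*

Under (a), any way of selling earns the expected index of the buyer, so the seller wants to find the highest index. Without jumps, the index is $w_k$. The next lemma shows how to produce other indices.

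A *flow* for a bidder assigns masses $z_{kl}\ge0$ to his permitted moves so that, at each class $k\ge1$, inflow minus outflow equals $q_k$. Define its indices by
$$q_km_k:=\sum_{l<k}z_{lk}\pi_{lk}-\sum_{l>k}z_{kl}\pi_{kl}.\tag{4}$$

**Lemma 4.** *If $m_k\le\pi_{lk}$ whenever $z_{lk}>0$, then some pure sincere strategy satisfies (a) with these indices.*

### 3.3 The main result

**Theorem 1.** *Suppose that Assumption 1 holds. There are constants $C,\bar\lambda>0$, depending only on the distributions and on $(a_i,c_i)_i$, such that for every $\lambda\in(0,\bar\lambda)$ some ladder auction with pure sincere strategies is credible and satisfies*
$$\Pi+\lambda I\ \ge\ V(\lambda)-C\lambda^{17/8}.$$
*The auction has finitely many rounds. Losers pay nothing, the winner pays at most his value, and the object is sold exactly when some shadow score is nonnegative.*

The idea is as follows. By (4), a jump lowers the index at its two end classes and raises it in between. Jumps thus move index around locally, and they cannot simply add a premium to all of a bidder's classes.

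They can, however, change the slope of the index. Divide the scores into short blocks. Let the frequency of jumps rise within each block and reset at its end. The index then grows at half the speed of the base score inside a block, and catches up at the boundary. Now displace bidder $i$'s blocks by $\lambda a_i$. Away from the boundaries, his index is approximately
$$\tfrac12\,(t_i+\lambda a_i)+\text{a constant that depends only on the block}.$$
The seller therefore compares shadow scores. She ranks wrongly near the boundaries, but this is rare when blocks are much longer than $\lambda$.

## 4 Format restrictions and the value of jump bids

An *English auction* is a ladder auction with one ranking and no jumps. Reserves, increments and the order of calls are otherwise arbitrary. If two consecutive classes in the ranking belong to the same bidder, merging them changes no outcome. I therefore take consecutive classes to have different owners.

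**Proposition 1.** *List the non-excluded classes of an English auction from lowest to highest rank, with mean base scores $w^1,\dots,w^K$. The auction is credible if and only if*
$$0\le w^1\le w^2\le\dots\le w^{K-1}.$$

The top class is unconstrained because its owner knows that he must win. Below it, fine grids force the seller to rank by base scores. To favor a bidder she must make bids coarse, so that near-ties are common, and resolve them in his favor.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\mathcal S(\lambda)$ be the infimum of the shortfall over credible English auctions. Then*
$$\liminf_{\lambda\to0}\frac{\mathcal S(\lambda)}{\lambda^2}\ge\frac A8 .$$
*If $n=2$, the limit exists and equals $A/8$.*

The bound is one quarter of the ranking gain. With two bidders and unequal premia, it is attained by a nearly common grid of base scores whose increment is $3/2$ times the difference in premia.

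The two theorems determine what it costs to motivate the executor.

**Corollary 1.** *Suppose that Assumption 1 holds and that the $a_i$ are not all equal. Let $\psi=\psi_0+\varepsilon$. As $\varepsilon\downarrow0$, the infimum of $V(0)-\Pi$ subject to $I\ge\psi$ is*
$$(1+o(1))\,\frac{\varepsilon^2}{2(A+R)},$$
*both under commitment and over credible ladder auctions. Over credible English auctions it is at least*
$$(1+o(1))\,\frac{\varepsilon^2}{2(\frac34A+R)},$$
*with equality if $n=2$.*

### 4.1 A uniform example with a buy-now price

Take the example of Vaccari (2026): two values uniform on $[0,1]$, with $c_1=c_2=0$, $a_1=1$ and $a_2=0$. Here a single jump does most of the work.

Offer bidder 1 a buy-now price at the outset, chosen so that he accepts when $v_1\ge1-\lambda$. If he declines, his value is uniform on $[0,1-\lambda]$. His virtual value under that distribution is $2v_1-1+\lambda$, which is his shadow score.

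**Proposition 2.** *In this example, for every $\lambda\in(0,1)$ there is a sequence of credible ladder auctions, each with a single jump, whose shortfall tends to $\lambda^3/24$ and along which*
$$I\to\frac38+\frac\lambda2+\frac{\lambda^2}8,\qquad \Pi\to\frac5{12}-\frac{\lambda^2}4-\frac{\lambda^3}6 .$$

For instance, suppose that bidder 1 must win with probability $1/2$. This costs the seller $1/64\approx0.0156$ under commitment and $1/12\approx0.0833$ with a common reserve (Vaccari, 2026, Proposition 2). Taking $\lambda=\sqrt5-2$ shows that it can be done credibly for about $0.0161$.

## 5 Concluding remarks

Under Assumption 1, a seller needs no outside enforcement to obtain nearly the full value of small shadow premia. The pattern of bidding can make them her own best response. Paths that are payoff-equivalent under commitment become an instrument of design without it.

The results have three limits. First, I do not know how much of the commitment value is credible for large premia in general. Second, bidders are indifferent among paths, and credibility relies on their using those paths in the prescribed proportions. Third, Theorem 2 covers fixed price grids, not every strategy-proof protocol, so it leaves open whether Theorem 1 has a dominant-strategy counterpart.

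## Appendix A. Proofs

### A.1 The commitment benchmark and ladder auctions

**Proof of Lemma 1.** Ties have probability zero, so
$$V'(\lambda)=\sum_i a_i\int_{-\lambda a_i}^\infty\prod_{k\ne i}G_k\big(t+\lambda(a_i-a_k)\big)\,dG_i(t),$$
and $V'(0)=\psi_0$. The $G_k$ are Lipschitz. By dominated convergence, the derivative of $V'$ at zero is
$$R+\sum_i\sum_{j\ne i}a_i(a_i-a_j)\int_0^\infty W_{ij}=R+A.\qquad∎$$

**Proof of Lemma 2.** Let bidder $i$'s rivals be sincere. Let $\tau$ be the lowest non-excluded class of $i$ that outranks the true classes of all non-excluded rivals, with $\tau=\infty$ if there is none. Then $\Pr(\tau=k)=h_k$.

If $i$ stands at a class $k\ge\tau$, he is never called again and he wins. If $1\le k<\tau$, some rival's true class outranks $k$. That rival does not quit while $i$ stands at $k$, so $i$ is called again. Thus, if his path contains the move from $k$ to $l$, he wins at $\pi_{kl}$ exactly when $k<\tau\le l$.

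By (3), any path ending at class $l$ yields the expected payoff $\sum_{1\le s\le l}h_s(P_i(t_i)-p_s)$. This is maximized at his own class. A sincere bidder's standing bid is at most $p_l\le P_i(t_i)$. By (2), his expected payment is $\sum_kh_kp_kQ_k=\sum_kH_kq_kw_k$, which gives the formula for $\Pi$. ∎

**Proof of Lemma 3.** It suffices to consider deterministic safe rules. Under the announced rule, losers pay nothing, and a winner has moved, has not quit, and pays his standing bid. A bidder would notice any departure from this, so the same holds under a safe rule.

Let $M_i$ be the index of bidder $i$'s class. Condition on a complete history of the seller that ends in a sale to $i$. This event is a product of events about individual bidders, and the factor for $i$ says that his path begins with the observed moves. By independence and (a), the price equals the conditional expectation of $M_i$.

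The seller's expected payoff is therefore the expected index of the winner. By (b), the announced rule maximizes that index at every profile, with no sale counted as zero.

If there is one ranking, a bidder in its top class always wins under the announced rule, and hence under every safe rule. The comparison then involves only the other profiles, where the top index plays no role. ∎

**Proof of Lemma 4.** If class $k\ge1$ has positive outflow, let $y_k$ be the flow-weighted mean price of the moves leaving it. For $z_{lk}>0$ we have $m_k\le\pi_{lk}\le p_k<p_{k+1}\le y_k$. Hence
$$e_{lk}:=\frac{y_k-\pi_{lk}}{y_k-m_k}\in(0,1],\qquad \pi_{lk}=e_{lk}m_k+(1-e_{lk})y_k .$$
By (4) and flow balance, $\sum_lz_{lk}e_{lk}=q_k$.

If class $k$ has no outflow, (4) makes $m_k$ the mean incoming price. The hypothesis then forces every incoming price with positive flow to equal $m_k$. Set $e_{lk}=1$ in this case.

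Generate a random path as follows. It first moves to $k$ with probability $z_{0k}$, and is empty with the remaining probability $q_0$. After a move from $l$ to $k$, it ends with probability $e_{lk}$. Otherwise it takes an outgoing move with probability proportional to the flow on that move.

By induction on $k$, each move is used with probability equal to its flow, and the path ends at $k$ with probability $q_k$. For a nonempty path, the successive prices, followed by the index of the final class, form a martingale. This gives (a).

Finally, split class $k$ into subintervals whose probabilities are those of the finitely many paths ending at $k$, and assign the paths accordingly. The resulting strategy is pure and sincere. ∎

### A.2 The main result

**Proof of Theorem 1.** Let $N:=\lceil\lambda^{-1/8}\rceil$, so that $\lambda$ is of order $N^{-8}$, and put
$$\delta:=N^{-9},\qquad \ell:=N^{-7},\qquad L:=N^{-4},\qquad J:=L/\delta .$$
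The first three are the lengths of a class, a block and a jump. Both $\ell/\delta$ and $L/\ell$ are integers. Throughout, $N$ is large. The constants in $O(\cdot)$, and the generic constant $\kappa>0$, depend only on the primitives.

By Assumption 1, $G_i$ and $P_i$ are twice continuously differentiable on $[\underline t_i,\bar t_i]$, with first derivatives at least $\kappa$. Also $P_i(t)-t\ge\kappa(\bar t_i-t)$, by (1).

*Step 1: classes and flows.* Class 1 of bidder $i$ is $[-\lambda a_i,\ell)$. For $k\ge2$, class $k$ begins at $x_k:=\ell+(k-2)\delta$, as long as $x_k<\bar t_i$. Call $x_k$ the *position* of the class, and give class 1 position $0$. A bidder is excluded exactly when $S_i<0$.

Let $T$ be the second largest of $\bar t_1,\dots,\bar t_n$, counted with multiplicity, and let $\mathcal E:=\{0,\bar t_1,\dots,\bar t_n\}$. Define
$$\alpha(t):=\tfrac12\min\big\{1,\ (N\operatorname{dist}(t,\mathcal E)-1)^+\big\}\quad\text{on }[0,T],$$
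and $\alpha=0$ elsewhere. Thus $\alpha$ vanishes within $1/N$ of $\mathcal E$, and equals $1/2$ at points of $[0,T]$ at least $2/N$ from $\mathcal E$.

Fix bidder $i$. Put $\beta:=\alpha G_i'/P_i'$ on his score interval and $\beta=0$ elsewhere. Both $\alpha$ and $\beta$ are bounded and $O(N)$-Lipschitz. Let $s_i$ be a multiple of $\delta$ nearest to $\lambda a_i$, and let
$$r_i(t):=(t-s_i)\bmod\ell\ \in[0,\ell).$$
Over any $J$ consecutive multiples of $\delta$, the mean of $r_i$ is $\bar r:=(\ell-\delta)/2$.

For $k\ge2$, permit the jump from $k$ to $k+J$ when $\beta(x_k)>0$. Such a jump lies inside $(0,\min\{T,\bar t_i\})$ and stays at least $1/(2N)$ from $\mathcal E$. Give it the mass
$$z_k:=\frac\delta L\,\beta(x_k)\,r_i(x_k),$$
and put $z_k=0$ for all other $k$. Let $Z_k:=\sum_{l=k-J}^{k-1}z_l$. For $k\ge2$,
$$Z_k=\beta(x_k)\bar r+O(NL\ell)=O(\ell).\tag{5}$$

Give the step into class $k$ the mass $Q_k-Z_k$. This is nonnegative, because $Z_k>0$ implies $Q_k\ge\kappa/N$. Since $Z_{k+1}=Z_k+z_k-z_{k-J}$, these masses form a flow.

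*Step 2: jump prices.* Let $\mathcal N$ be the set of rankings in which one class outranks another whenever its position is larger by more than $2\ell$. Fix any lottery $\rho$ on $\mathcal N$. All estimates below are uniform in $\rho$.

Let $\hat H:=\prod_{j\ne i}G_j$. A class $l$ spanned by a permitted jump outranks every non-excluded rival with score below $x_l-3\ell$, and no rival with score above $x_l+3\ell$. Hence
$$H_l=\hat H(x_l)+O(\ell).$$
A permitted jump meets no $\bar t_j$, so $\hat H''$ is bounded along it. Also $\hat H'\ge\kappa$ there, because some rival has $\bar t_j\ge T$ and every $G_j(0)$ is positive.

Since $L^2\le\ell$, it follows that $H_{k+J}-H_k\ge\kappa L$, so the jump price $\pi_k:=\pi_{k,k+J}$ is well defined. It also follows that
$$\frac{H_{k+J}-H_l}{H_{k+J}-H_k}=\frac{k+J-l}{J}+O(\ell/L)\qquad(k\le l\le k+J).$$
Summing (3) by parts gives
$$\pi_k-p_{k+1}=\sum_{l=k+1}^{k+J-1}(p_{l+1}-p_l)\frac{H_{k+J}-H_l}{H_{k+J}-H_k}=\frac L2P_i'(x_k)+O(\ell).\tag{6}$$
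Subtracting this from $p_{k+J+1}-p_{k+1}=LP_i'(x_k)+O(L^2)$ gives
$$p_{k+J+1}-\pi_k=\frac L2P_i'(x_{k+J})+O(\ell).\tag{7}$$

*Step 3: indices.* By (2), (4) and the recursion for $Z_k$,
$$q_k(m_k-w_k)=Z_k(p_{k+1}-p_k)-z_k(\pi_k-p_{k+1})-z_{k-J}(p_{k+1}-\pi_{k-J}),$$
where terms with zero mass are omitted. In particular, $m_k=w_k$ when $Z_k=z_k=0$. This covers the first two and the last two non-excluded classes.

Let $2\le k<K_i$. Then $q_k=\delta G_i'(x_k)(1+O(\delta))$ and $w_k=x_k+\delta/2+O(\delta^2)$. Divide the three products on the right by $q_k$.

- By (5), the first becomes $\alpha(x_k)\bar r+O(NL\ell)$.
- By (6), the second becomes $\frac12\alpha(x_k)r_i(x_k)+O(\ell^2/L)$.
- By (7) and $r_i(x_k-L)=r_i(x_k)$, the third becomes $\frac12\alpha(x_k)r_i(x_k)+O(NL\ell+\ell^2/L)$.

Since $NL\ell=\ell^2/L=\delta/N$, we obtain
$$m_k=x_k+\frac\delta2+\alpha(x_k)\big(\bar r-r_i(x_k)\big)+O(\delta/N).\tag{8}$$
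This has three consequences.

First, each bidder's indices are positive and strictly increasing. We have $m_1=w_1=\ell/2+O(\lambda)>0$. From one class to the next, $r_i$ rises by at most $\delta$, and $\alpha\le1/2$. So (8) gives $m_{k+1}-m_k\ge\delta/2-O(\delta/N)>0$. At the two ends, monotonicity follows from $m_k=w_k$.

Second, every index is within $\ell$ of the position of its class.

Third, the hypothesis of Lemma 4 holds. If $Z_k=z_k=0$, the only incoming move with positive mass is the step, and $m_k=w_k\le p_k$. Otherwise $x_k\le\bar t_i-1/(2N)$, and every incoming price is at least
$$P_i(x_k-L)\ge x_k-L+\kappa/N>x_k+\ell\ge m_k .$$

*Step 4: a consistent ranking.* The indices depend on $\rho$ through the jump prices. They do so continuously, because each $H_k$ is linear in $\rho$ and the denominators in (3) are positive.

Map $\rho$ to the set of lotteries over rankings along which its indices are nondecreasing. Such rankings exist by the first consequence above, and they belong to $\mathcal N$ by the second. This correspondence maps the simplex over the finite set $\mathcal N$ into itself, with nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point.

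Use that lottery and the strategies of Lemma 4. The auction is credible by Lemma 3, and Lemma 2 gives the stated properties of its equilibrium.

*Step 5: the shortfall.* Let $M_i$ be the index of bidder $i$'s class, and $X_i$ its position. The object is sold exactly when some $S_i\ge0$, and it goes to a bidder with the highest index. By Lemma 2, the shortfall is at most
$$\sum_{i\ne j}\mathbb E\big[(S_j-S_i)\,\mathbf 1\{S_j>S_i\ge0,\ M_i\ge M_j\}\big].$$
Fix a pair and work on the event in braces. Since $|M_i-t_i|\le2\ell$, and likewise for $j$, we have $-O(\lambda)\le t_j-t_i\le4\ell$. Profiles at which either bidder is in class 1 therefore contribute $O(\ell^3)$.

At the remaining profiles, (8) holds with error $O(\delta)$. This includes a bidder's last class, where $\alpha=0$. Also $|\alpha(X_j)-\alpha(X_i)|\,\ell=O(N\ell^2)=O(\delta)$. Hence
$$0\ge M_j-M_i=X_j-X_i-\alpha(X_i)\big(r_j(X_j)-r_i(X_i)\big)+O(\delta).\tag{9}$$
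Put $Y:=(X_j-s_j)-(X_i-s_i)$. If $Y\ge0$, then $r_j(X_j)-r_i(X_i)\le Y$, and (9) gives $Y/2\le O(\lambda)$. So $Y\le O(\lambda)$ in every case. It follows that both $|t_j-t_i|$ and $S_j-S_i$ are $O(\lambda)$.

Call $t_i$ *exceptional* if it lies within $3/N$ of $\mathcal E$ or within $C_1\lambda$ of a multiple of $\ell$, where $C_1$ is a large constant. This has probability $O(1/N+\lambda/\ell)=O(1/N)$. Given $t_i$, the score $t_j$ is confined to an interval of length $O(\lambda)$. Exceptional scores thus contribute $O(\lambda^2/N)$.

Suppose that $t_i$ is not exceptional. Since $\min\{t_i,t_j\}\le T$ and $T\in\mathcal E$, both positions lie in $[0,T]$, and $\alpha(X_i)=1/2$. For $C_1$ large, $X_i-s_i$ and $X_j-s_j$ lie between the same consecutive multiples of $\ell$, so $r_j(X_j)-r_i(X_i)=Y$. Now (9) reads
$$0\ge\tfrac12\big[(X_j+s_j)-(X_i+s_i)\big]+O(\delta)=\tfrac12(S_j-S_i)+O(\delta).$$
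Thus $0<S_j-S_i\le O(\delta)$, and these profiles contribute $O(\delta^2)$.

The shortfall is $O(\ell^3+\lambda^2/N+\delta^2)=O(N^{-17})=O(\lambda^{17/8})$. ∎

### A.3 Format restrictions

**Proof of Proposition 1.** By (1), condition (a) of Lemma 3 holds with indices $w_k$. This proves sufficiency.

For necessity, number the classes by rank, and note two facts about the announced rule. A bidder can win at any class $k$ on his path. This happens when his best rival is in class $k-1$, or, for $k=1$, when all rivals are excluded. A bidder in class $k<K$ can also be called until he quits, since class $k+1$ belongs to a rival.

Suppose that $w^k>w^{k+1}$ with $k+1<K$. Let the seller exchange these two classes in the ranking. By the two facts, this is safe. Step prices do not depend on the ranking, so Lemma 2 applies to the new rule. Her payoff rises by $w^k-w^{k+1}$ times the positive probability that these are the two highest classes present.

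Suppose that $w^1<0$. Let the seller call the owner of class 1 once more when he is alone after the opening round. He either quits or wins at his next class, so this is safe. By (2), her payoff rises by $-w^1$ times the probability that he is in class 1 and all rivals are excluded. ∎

**Proof of Theorem 2.** *Lower bound.* Take credible English auctions along a sequence $\lambda\to0$. We may assume that their shortfalls are $O(\lambda^2)$. Place the excluded classes at the bottom of each ranking, in any order.

Fix a pair with $d:=\lambda(a_i-a_j)>0$. Consider the event that $S_i$ and $S_j$ are positive, are the two highest shadow scores, and are ordered wrongly by the ranking. On it, the loss of shadow score is at least $|S_i-S_j|$. These events are disjoint across pairs up to null sets, so their contributions can be added.

Use the coordinates $x=(t_i+t_j)/2$ and $y=t_j-t_i$, which preserve area. Then $S_j-S_i=y-d$. Fix a compact interval $X\subset(0,\min\{\bar t_i,\bar t_j\})$. For $x$ near $X$, bidder $i$ outranks $j$ below a curve $y=D(x)$ and is outranked above it. The curve is a staircase in $(t_i,t_j)$, so $D$ is piecewise linear with slopes $\pm2$.

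Weight each point $(x,y)$ by its density times the probability that all other shadow scores are below $S_i$ and $S_j$. As $y,\lambda\to0$, this weight converges to $W_{ij}(x)>0$, uniformly near $X$. Since $D$ is Lipschitz, a point of $X$ with $|D-d|\ge\eta$ costs at least a constant times $\eta^3$, for $\eta$ below a fixed constant. Hence $\sup_X|D-d|=O(\lambda^{2/3})$, and the pair contributes at least
$$\frac12\int_X\big(W_{ij}(x)-o(1)\big)\big(D(x)-d\big)^2dx.\tag{10}$$

Split the graph of $D$ at its local minima into *teeth*. A tooth rises from $u$ to $U$ and then falls to $u'$. Each tooth within $X$ has length $O(\lambda^{2/3})$, and these teeth cover all but $O(\lambda^{2/3})$ of $X$.

The rise traverses an interval of $t_j$, and the fall traverses an interval of $t_i$ that outranks it. Both intervals are unions of classes, and neither contains an excluded class or the top class. By Proposition 1, the mean of $t_j$ on the first is at most the mean of $t_i$ on the second. Each mean is within $O(\lambda^{4/3})$ of the midpoint of its interval, and the first midpoint minus the second is $(u+u')/2$. Therefore
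$$u+u'\le2e$$
for a number $e=O(\lambda^{4/3})$ common to all teeth.

Put $d':=d-e>0$ and $\Phi(y):=\frac13y\,(y-\frac32d')^2$. Then $\Phi'(y)=(y-d')^2-d'^2/4$, so
$$\int_{\text{tooth}}\Big[(D-d)^2-\frac{d'^2}4\Big]dx=\frac12\big[2\Phi(U-e)-\Phi(u-e)-\Phi(u'-e)\big].$$
The right side is nonnegative. If $U\le e$, this holds because $\Phi$ is increasing on $(-\infty,0]$. If $U>e$, then $\Phi(U-e)\ge0$, while $\Phi(u-e)+\Phi(u'-e)\le0$. The last inequality follows from $(u-e)+(u'-e)\le0$, the same monotonicity, and $\Phi(y)+\Phi(-y)=-2d'y^2\le0$.

Since $W_{ij}$ is continuous and positive on $X$, summing over teeth shows that (10) is at least $\frac{d^2}8\big(\int_XW_{ij}-o(1)\big)$. Let $X$ exhaust $(0,\min\{\bar t_i,\bar t_j\})$ and sum over pairs. This gives $A/8$.

*Attainment for $n=2$.* Suppose that $d=\lambda(a_1-a_2)>0$, and put $\omega:=3d/2$. Start bidder $i$'s first class at $-\lambda a_i$. Cut bidder 2's scores at the multiples of $\omega$ above $C_2\lambda$, and bidder 1's scores at those multiples plus $\lambda^{3/2}$. Choose the constant $C_2$ so that both first classes have positive mean. Rank all classes by their means, and merge consecutive classes with the same owner. By Proposition 1, the auction is credible.

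The mean of a class of width $\omega$ is its midpoint plus $O(\lambda^2)$. So the classes alternate, and each class of bidder 1 ranks just above the corresponding class of bidder 2. Hence $D$ oscillates between $-\lambda^{3/2}$ and $\omega-\lambda^{3/2}$, and $(D-d)^2$ averages $d^2/4+o(\lambda^2)$ on each tooth. Errors involving a first or last class cost $O(\lambda^3)$. The shortfall is $A\lambda^2/8+o(\lambda^2)$.

If $a_1=a_2$, then $A=0$. Ranking by means on a grid of width $\omega=\lambda^{3/2}$ above $C_2\lambda$ gives shortfall $O(\lambda^3)$. ∎

**Proof of Corollary 1.** For a given family of auctions, let
$$\mathcal U(\lambda):=\sup\,\big[\Pi-V(0)+\lambda(I-\psi_0)\big].$$
Suppose that $\mathcal U(\lambda)\le(B/2+o(1))\lambda^2$ for some $B>0$. Any auction in the family with $I\ge\psi_0+\varepsilon$ has $V(0)-\Pi\ge\lambda\varepsilon-\mathcal U(\lambda)$. Taking $\lambda=\varepsilon/B$ gives the lower bound $(1+o(1))\varepsilon^2/(2B)$.

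Suppose further that $\mathcal U(\lambda)=(B/2+o(1))\lambda^2$. Choose an auction within $o(\lambda^2)$ of the supremum at $\lambda$. Evaluating it at $(1\pm\eta)\lambda$, for arbitrarily small fixed $\eta>0$, shows that $I-\psi_0=(B+o(1))\lambda$. Its cost $V(0)-\Pi$ is therefore $(B/2+o(1))\lambda^2$. Taking $\lambda=(1+\eta)\varepsilon/B$ and then $\eta\to0$ matches the lower bound.

By Lemma 1 and Theorem 1, equality holds with $B=A+R$ under commitment and for credible ladder auctions. By Theorem 2, the inequality holds with $B=\frac34A+R$ for credible English auctions, and it is an equality if $n=2$. ∎

**Proof of Proposition 2.** In terms of values, let bidder 1's last class be $[1-\lambda,1]$, and let his other classes subdivide $[(1-\lambda)/2,1-\lambda)$. Let bidder 2's classes subdivide $[1/2,1]$. Send mass $\lambda$ along a jump from class 0 to bidder 1's last class. All other mass moves by steps.

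For bidder 1, the step into class $k$ carries $1-\lambda-p_k$. Below his last class, (4) gives
$$m_k=p_k+p_{k+1}-1+\lambda\in[0,p_k],$$
which is the class mean of $S_1$. The index of his last class equals the jump price. Bidder 2's indices are the class means of $S_2$. Put bidder 1's last class at the top of the ranking, and order the other classes by index. By Lemmas 3 and 4, the auction is credible.

As the subdivisions become fine, the allocation converges to the shadow-score allocation, except on the triangle where $v_1\ge1-\lambda$ and $v_2>v_1+\lambda/2$. There bidder 1 wins instead of bidder 2. The triangle has area $\lambda^2/8$, and $S_2-S_1$ averages $\lambda/3$ on it. The shortfall thus tends to $\lambda^3/24$.

In the shadow-score auction, bidder 1 wins with probability $V'(\lambda)=3/8+\lambda/2$, and $V(0)=5/12$. Hence $V(\lambda)=5/12+3\lambda/8+\lambda^2/4$. The limits of $I$ and $\Pi$ follow. ∎

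## Appendix B. Other motives for favoritism

The construction does not depend on where the premia come from. Let $a_i(\cdot)$ now be a continuous function of $t_i$, of either sign, and put $S_i:=t_i+\lambda a_i(t_i)$. For example, taking $a_i(t)$ proportional to $P_i(t)-t$ puts a welfare weight on bidder $i$'s surplus. The auctioneer still maximizes $\Pi$.

**Corollary 2.** *Suppose that Assumption 1 holds and that each $a_i$ is continuous on $[\underline t_i,\bar t_i]$. As $\lambda\to0$, there are credible ladder auctions in which the expected score $S_i$ of the winner is $\mathbb E\max\{0,S_1,\dots,S_n\}-o(\lambda^2)$.*

**Proof.** Fix $\eta>0$. In the proof of Theorem 1, add finitely many points to $\mathcal E$ so that each $a_i$ varies by at most $\eta$ between consecutive points. On each resulting interval within bidder $i$'s support, let $s_i$ be a multiple of $\delta$ nearest to the value of $\lambda a_i$ at the left endpoint. Start class 1 at $-\lambda a_i(0)$.

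No jump comes near $\mathcal E$, and $\alpha$ vanishes around the points where $s_i$ changes. Steps 1–4 therefore go through unchanged.

In Step 5, exclusion now disagrees with the sign of $S_i$ on a set of probability $o(\lambda)$, where $|S_i|=o(\lambda)$. This costs $o(\lambda^2)$. First classes and exceptional scores still cost $o(\lambda^2)$. At the other profiles, a wrong ranking requires $S_j-S_i\le2\eta\lambda+O(\delta)$. The total loss is at most $(C_3\eta^2+o(1))\lambda^2$, with $C_3$ independent of $\eta$. Let $\eta\to0$. ∎

## References

Akbarpour, M., and S. Li (2020). "Credible Auctions: A Trilemma." *Econometrica* 88(2), 425–467.

Avery, C. (1998). "Strategic Jump Bidding in English Auctions." *Review of Economic Studies* 65(2), 185–210.

Banchio, M., A. Skrzypacz, and F. Yang (2025). "Dynamic Threats to Credible Auctions." arXiv:2509.21439.

Blumrosen, L., N. Nisan, and I. Segal (2007). "Auctions with Severely Bounded Communication." *Journal of Artificial Intelligence Research* 28, 233–266.

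Bulow, J., and P. Klemperer (1996). "Auctions Versus Negotiations." *American Economic Review* 86(1), 180–194.

Bulow, J., and J. Roberts (1989). "The Simple Economics of Optimal Auctions." *Journal of Political Economy* 97(5), 1060–1090.

Chitra, T., M. V. X. Ferreira, and K. Kulkarni (2023). "Credible, Optimal Auctions via Public Broadcast." arXiv:2301.12532.

Ferreira, M. V. X., and S. M. Weinberg (2020). "Credible, Truthful, and Two-Round (Optimal) Auctions via Cryptographic Commitments." arXiv:2004.01598.

Myerson, R. B. (1981). "Optimal Auction Design." *Mathematics of Operations Research* 6(1), 58–73.

Nakamura, Y., and N. Okamoto (2026). "Protecting Losers Undermines Auction Credibility." arXiv:2610.12204.

Vaccari, F. (2026). "Shadow-Score Auctions for Execution Incentives." arXiv:2607.29420.
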